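# Exact interpolation in ReLU neural ODEs: depth bounds from the rank and transcendence degree of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU neural ODE of width $p$ in $\mathbb R^d$, $d\ge2$, is known to carry $N$ distinct points to $N$ distinct targets with $2\lceil N/p\rceil-1$ switches of the control. We prove bounds in which $N$ does not appear. Let $r\le N$ be the dimension of the rational span of the displacements, and $\tau$ the transcendence degree of their coordinates.

For $p\ge3$, we show that $3r+2$ switches suffice, and that $3d-1$ suffice for every rational dataset. For $p\le2$ there is no bound independent of $N$, even for integer data. For $d\ge8$ and $p\ge3$, we need only $O(1+r/p)$ switches, which is the optimal worst-case order. The coefficient of $r/p$ tends to its optimal value $1/2$ as $d$ and $p/d$ tend to infinity.

Again for $d\ge8$, at most $77$ switches are needed once $p\ge56d+(\tau+2)/(2d-14)$. In contrast, some datasets with $\tau\le(2p+1)d+1$ require at least $N/(2p)-1$ switches at width $p$. Depth and width are therefore not interchangeable. Throughout, interpolation is exact and the size of the weights is unrestricted.

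**Keywords:** Neural ODEs, simultaneous controllability, depth, width, Kronecker's theorem, transcendence degree.

## 1. Introduction

A residual network updates its state by adding the output of a shallow network at each layer. With a continuous layer index, this becomes the neural ODE

$$\dot x=\sum_{i=1}^p w_i(t)\,\sigma\big(a_i(t)\cdot x+b_i(t)\big),\qquad t\in(0,T),\tag{1.1}$$

where $x,w_i,a_i\in\mathbb R^d$, $b_i\in\mathbb R$ and $\sigma(s)=\max\{s,0\}$. We take the control $(w_i,a_i,b_i)_{i=1}^p$ piecewise constant, with $L$ discontinuities, or *switches*. The width is $p$ and the depth is $L+1$. We ask how large they must be for the flow to send $N$ given points exactly to $N$ given targets.

Ruiz-Balet and Zuazua [11] solved this problem with $p=1$ and $O(N)$ switches. Álvarez-López, Hadj Slimane and Zuazua [1, Theorem 1] obtained, for all $d\ge2$ and $p\ge1$,

$$L=2\lceil N/p\rceil-1.\tag{1.2}$$

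Later work removes the switches by letting the width grow. Width $2N$ suffices when the biases are affine in time [2, Theorem 2.3]. Constant controls also suffice, with a width bound that depends on $N$ and on the geometry of the data [9, Theorem 2.10]. In each of these results the number of neurons grows at least linearly with $N$. For generic real data this is forced by a standard dimension count; see [10] for the feedforward case.

That count says nothing about a particular dataset, such as one whose entries are floating-point numbers. For feedforward networks, discrete data are known to be cheaper. ReLU networks memorize separated points with discrete labels using about $\sqrt N$ parameters [14]. With specially chosen activations, networks of fixed size reach any accuracy [8, 12, 16], and they represent suitable classification functions exactly [12].

We show that, for the standard model (1.1), the number $N$ can be replaced by arithmetic invariants of the dataset. These invariants stay bounded on rational data and, in the case of the transcendence degree, on algebraic data. They also reveal a width threshold that (1.2) cannot detect. In high dimension, our bounds lower the leading coefficient of (1.2) from $2$ to $\frac12+o(1)$ for all datasets, provided that $p/d$ is large.

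### 1.1. Roadmap

Section 2 states the upper and lower bounds and identifies the earlier ideas used to prove them. Section 3 discusses their scope and lists open questions. Section 4 contains the proofs.

### 1.2. Notation

- Subscripts label data points, and $x^{(i)}$ is the $i$-th coordinate of $x$.
- The canonical basis is $(e_i)$ and the identity matrix is $I$.
- $\mathbb Z[t_1,\dots,t_k]$ is the subring of $\mathbb R$ generated by $1,t_1,\dots,t_k$.
- $\Phi_T$ is the flow map of (1.1) at time $T$.

## 2. Main results

### 2.1. Simultaneous control

Let $d\ge2$. A *dataset* is a family $\mathcal D=\{(x_n,y_n)\}_{n=1}^N\subset\mathbb R^d\times\mathbb R^d$ with pairwise distinct inputs $x_n$ and pairwise distinct targets $y_n$.

**Problem-Definition.** Given $T>0$ and $p\ge1$, determine the least number $L_p(\mathcal D)$ of switches of a piecewise constant control of width $p$ such that $\Phi_T(x_n)=y_n$ for all $n$.

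By rescaling time, $L_p(\mathcal D)$ does not depend on $T$. Write $\delta_n=y_n-x_n$. The *rank* and the *transcendence degree* of $\mathcal D$ are

$$r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\delta_1,\dots,\delta_N\},\qquad \tau=\operatorname{trdeg}_{\mathbb Q}\mathbb Q\big(\delta_n^{(i)}:n\le N,\ i\le d\big).$$

One always has $r\le N$ and $\tau\le dr$. Rational data have $r\le d$, and algebraic data have $\tau=0$.

**Theorem 1.** *Let $d\ge2$ and $p\ge3$. Every dataset satisfies*

$$L_p(\mathcal D)\le3r+2.$$

*If all displacements lie in $\mathbb Q^d$, then $L_p(\mathcal D)\le3d-1$, whatever the value of $N$.*

Three neurons generate a planar flow whose closed orbits have different periods. We run three such flows so that everything cancels except an integer combination of the numbers of turns. Kronecker's theorem lets us prescribe that integer independently for each point. The use of rationally independent frequencies to store many values in one parameter follows [12, 16].

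The next theorem takes advantage of the width.

**Theorem 2.** *Let $d\ge8$ and let $\mathcal D$ be any dataset.*

*(a) If $p\ge3$, then $L_p(\mathcal D)\le432\,r/p+77$.*

*(b) If $p>56d$, then*

$$L_p(\mathcal D)\le\frac r{2p}\Big(1-\frac7d\Big)^{-1}\Big(1-\frac{56d}p\Big)^{-1}+77.$$

*(c) If $p\ge56d+\dfrac{\tau+2}{2d-14}$, then $L_p(\mathcal D)\le77$.*

*Remark 1.* By (c), when $d\ge8$, width $56d+1$ and $77$ switches interpolate every dataset with algebraic coordinates.

In the proof, four coordinates serve as a clock and a program register. The construction behind Theorem 1 loads a different program into each point. A constant control then runs all the programs at once, using real constants stored in its weights.

Several ideas here are borrowed. Clocked simulation of discrete maps by ODEs appears in Branicky [5]. Our coding of programs by a second-order recurrence is a finite version of the anti-integrable construction of Aubry and Abramovici [3]. Computing by commutators, in registers with arbitrary contents, follows Ben-Or and Cleve [4] and catalytic computation [6].

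### 2.2. Lower bounds

**Theorem 3.** *Let $d\ge2$.*

*(a) For $1\le r\le N$, some dataset with $N$ pairs and rank $r$ satisfies $L_p(\mathcal D)+1\ge r/(2p)$ for every $p\ge1$.*

*(b) For all $N,p\ge1$, some dataset with $N$ pairs and $\tau\le(2p+1)d+1$ satisfies $L_p(\mathcal D)+1\ge N/(2p)$.*

*(c) The rank-one integer datasets $\mathcal D_N=\{(ne_1,\ ne_1+(-1)^ne_2)\}_{n=1}^N$ satisfy $L_1(\mathcal D_N)\ge L_2(\mathcal D_N)\to\infty$ as $N\to\infty$.*

Part (a) is the usual dimension count. Combined with Theorem 2, it shows that the worst-case depth at rank $r$ has order $1+r/p$, uniformly in $d\ge8$ and $p\ge3$. It also shows that the coefficient $1/2$ in Theorem 2(b) cannot be lowered. Part (c) shows that Theorem 1 needs $p\ge3$.

Part (b) adapts Hilbert's counting argument for superpositions of analytic functions; see [15]. It gives the following separation.

**Corollary 4.** *Let $d\ge8$, $p\ge1$ and $p'=\lceil pd/(d-7)\rceil+57d$. For every $N$ there is a dataset with $N$ pairs such that*

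$$L_p(\mathcal D)\ge\frac N{2p}-1\qquad\text{and}\qquad L_{p'}(\mathcal D)\le77.$$

*Remark 2.* Fix $d\ge8$ and consider all datasets of transcendence degree at most $\tau$. On this class, $L_p$ is unbounded if $p<(\tau-d)/(2d)$, and is at most $77$ from the width in Theorem 2(c) onwards. The ratio of these two widths tends to $1$ as $d\to\infty$ and $\tau/d^2\to\infty$.

## 3. Discussion

### 3.1. Conclusions

From width three on, a large sample does not by itself force a large depth. The switches are bounded in terms of the rank of the displacements. For $d\ge8$, the trade-off in (1.2) holds, up to absolute constants, with $r$ in place of $N$.

For an individual dataset, however, the product $p(L+1)$ need not be the relevant quantity. When $d$ and $p/d$ are large, Corollary 4 shows that a small relative increase in width can reduce an arbitrarily large depth to a constant.

The results have two limitations. We do not bound the weights, and the construction can make them extremely large. Also, if $r$ is comparable to $N$ and either $d$ or $p/d$ is small, (1.2) may have better constants than our bounds.

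### 3.2. Open questions

1. **Low dimensions.** Does Theorem 2 have an analogue for $2\le d\le7$?
2. **Control cost.** How must the weights grow with $N$ and with the heights of rational data, when width and depth are fixed?
3. **Constant controls.** In large dimension, can all rational datasets be interpolated with $L=0$ and a width depending only on $d$?

## 4. Proofs

### 4.1. Basic dynamics

A *layer of width $p$* is the time-one map of (1.1) for a constant control. Multiplying the $w_i$ by a real number shows that the flow of a constant control at any time, positive or negative, is a layer. Controls with at most $K-1$ switches produce exactly the compositions of $K$ layers. Layers are preserved by affine changes of coordinates, by adding idle coordinates, and by adding neurons with $w_i=0$.

For $\ell>0$, consider the planar system with three neurons

$$(\dot u,\dot v)=\sigma(u)\,(0,1)+\sigma(v)\,(-1,0)+\sigma(-u-v-\ell)\,(1,-1).\tag{4.1}$$

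Set $\gamma=3+3\pi/2$.

**Lemma 5.** *Let $\rho>0$, $t\in\mathbb R$ and $k\in\mathbb Z$. If both $v$ and*

$$\tilde v=v+\rho t-k(\gamma\rho+3\ell)$$

*lie in $(-\ell,0)$, then the time-$t$ map of (4.1) sends $(\rho,v)$ to $(\rho,\tilde v)$.*

*Proof.* The variables $(h_1,h_2,h_3)=(u,v,-u-v-\ell)$ satisfy $\dot h_i=\sigma(h_{i-1})-\sigma(h_{i+1})$, with indices modulo $3$.

Start at $(\rho,-\rho-\ell,0)$. For a time $1+\ell/\rho$ only the first neuron is active, so $\dot u=0$ and $\dot v=\rho$, until $v=0$. The point $(u,v)$ then describes a quarter circle in time $\pi/2$, and $h$ reaches $(0,\rho,-\rho-\ell)$. This is a cyclic shift of the initial value.

By symmetry, the orbit is periodic with period $(\gamma\rho+3\ell)/\rho$. It traverses $\{\rho\}\times(-\ell,0)$ at speed $\rho$, which gives the formula. ∎

We use Kronecker's theorem in the following form: if $\nu_1,\dots,\nu_N$ are linearly independent over $\mathbb Q$, then $\{t(\nu_1,\dots,\nu_N):t\in\mathbb R\}$ is dense in $\mathbb R^N/\mathbb Z^N$.

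**Lemma 6.** *Let $w\in\mathbb R^d\setminus\{0\}$, and suppose that $x_n-x_{n'}\notin\mathbb Rw$ for $n\ne n'$. For any $c_1,\dots,c_N\in\mathbb Q$, there are three layers of width $3$ whose composition sends each $x_n$ to $x_n+c_nw$.*

*Proof.* After rescaling $w$, we may assume $c_n\in\mathbb Z$. The space $w^\perp$ is not a finite union of proper subspaces. Hence there are $a\in w^\perp\setminus\{0\}$ and $b\in\mathbb R$ such that the numbers $\rho_n=a\cdot x_n+b$ are distinct and positive.

Put $P_n=\gamma\rho_n+3\ell$ and $\nu_n=\rho_n/P_n$. As functions of $\ell$, the $\nu_n$ have distinct poles, so each nontrivial rational combination of them has finitely many zeros. We can therefore fix $\ell>0$ such that the $\nu_n$ are rationally independent.

Choose an integer $Q\ge1$ with $P_n|c_n|/Q<\ell/4$ for all $n$. By Kronecker's theorem, there are $t\in\mathbb R$ and $k_n\in\mathbb Z$ with $\nu_nt-k_n$ so close to $c_n/Q$ that

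$$P_n|\nu_nt-k_n|<\ell/4,\qquad P_n\,|Q(\nu_nt-k_n)-c_n|<\ell/4.\tag{4.2}$$

For $\varepsilon>0$, take the affine coordinates

$$u=a\cdot x+b,\qquad v=-\frac\ell2+\varepsilon\,\frac{w\cdot x}{|w|^2},$$

completed by $d-2$ linear forms that vanish on $w$. Translation by $c_nw$ changes only $v$, and increases it by $\varepsilon c_n$. Apply three flows of the form (4.1), with the following data.

| Layer | Parameter in (4.1) | Time | Integer $k$ for the point $n$ |
|---|---|---|---|
| 1 | $\ell+(Q-1)\varepsilon/3$ | $t$ | $k_n$ |
| 2 | $\ell-\varepsilon/3$ | $(Q-1)t$ | $(Q-1)k_n+c_n$ |
| 3 | $\ell$ | $-Qt$ | $-Qk_n-c_n$ |

As $\varepsilon\to0$, the initial value of $v$ tends to $-\ell/2$. The three successive values given by the formula of Lemma 5 tend to

$$-\tfrac\ell2+P_n(\nu_nt-k_n),\qquad-\tfrac\ell2+P_n\big(Q(\nu_nt-k_n)-c_n\big),\qquad-\tfrac\ell2.$$

By (4.2), Lemma 5 applies to every point in every layer when $\varepsilon$ is small. The three times sum to zero, and so do the three integers. The total change in $v$ is therefore

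$$-(Q-1)\varepsilon k_n+\varepsilon\big((Q-1)k_n+c_n\big)=\varepsilon c_n.$$

The other coordinates end at their initial values. ∎

### 4.2. Proof of Theorem 1

**Proposition 7.** *Let $V\subset\mathbb R^d$ be a $\mathbb Q$-subspace of finite dimension $k$ that is not contained in a real line. Every dataset with displacements in $V$ is interpolated by $3k$ layers of width $3$.*

*Proof.* Given a $\mathbb Q$-basis $w_1,\dots,w_k$ of $V$, let $\pi_j:V\to V$ be the projection that keeps the first $j$ components. Lemma 6 moves the points $x_n+\pi_{j-1}\delta_n$ to $x_n+\pi_j\delta_n$ provided that

$$\big(x_n-x_{n'}+\pi_{j-1}(\delta_n-\delta_{n'})\big)\wedge w_j\ne0\qquad(n\ne n').\tag{4.3}$$

It suffices to find a basis that satisfies (4.3) for all $j,n,n'$.

Parametrize the bases by $g\in GL_k(\mathbb Q)$. After multiplication by $\det g$, each expression in (4.3) is polynomial in the entries of $g$. Finitely many nonzero polynomials are simultaneously nonzero at some rational point. So we need only satisfy each condition separately.

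If $j=1$ or $\delta_n=\delta_{n'}$, choose $w_j\notin\mathbb R(x_n-x_{n'})$. Otherwise, take $w_1=\delta_n-\delta_{n'}$, so that the first factor in (4.3) equals $y_n-y_{n'}\neq0$. Then choose $w_j$ outside the two proper subspaces $\mathbb Qw_1$ and $V\cap\mathbb R(y_n-y_{n'})$. In both cases, complete the chosen vectors to a basis. ∎

For rational displacements, take $V=\mathbb Q^d$. This gives $3d$ layers, hence at most $3d-1$ switches.

In general, the case $r=0$ is trivial. For $r\ge1$, take the rational span of the displacements, enlarged by one vector if it lies in a line. Then $k\le r+1$, which gives at most $3r+2$ switches. Theorem 1 is proved. ∎

### 4.3. Programmable displacements

We first describe a discrete system, which Section 4.4 realizes as a flow. Define

$$\operatorname{sat}(s)=\sigma(s+1)-\sigma(s-1)-1,\qquad\phi(s)=\int_0^s\operatorname{sat},\qquad F(h)=\int_{\mathbb R}\sigma\big(h-\phi(s)\big)\,ds.$$

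Thus $\phi(s)=s^2/2$ for $|s|\le1$, and $\phi(s)=|s|-\frac12$ otherwise. The function $F$ is continuous, and direct integration gives

$$F(h)=0\quad(h\le0),\qquad F(h)=\big(h+\tfrac12\big)^2-\tfrac13\quad\big(h\ge\tfrac12\big).\tag{4.4}$$

We use two kinds of *instructions* on $\mathbb R^m$:

- First kind: $z\mapsto z+(\kappa z^{(1)}+\kappa')\,\omega$, where $\kappa,\kappa'\in\mathbb R$ and $\omega\in\mathbb R^m$ has $\omega^{(1)}=0$.
- Second kind: $z\mapsto z+\mu(z^{(2)},\dots,z^{(m)})\,e_1$, where $\mu$ is affine.

A *processor of size $(\Lambda,J)$* has $\Lambda$ numbered instructions of each kind, with repetitions allowed. It also has a *table* of $J$ entries $(w_j,\alpha_j,\beta_j)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ satisfying

$$\alpha_j^{(1)}=1,\qquad\alpha_j\cdot w_j=0.$$

The *step* with label $(k,k')$ applies instruction $k$ of the first kind, then instruction $k'$ of the second kind, and then the table. At a point $z$, the table acts as follows.

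- If $\alpha_j\cdot z+\beta_j\le0$ for all $j$, the table is *idle* and fixes $z$.
- Suppose $\alpha_j\cdot z+\beta_j>0$ for some $j$, and put $\tilde z=z+F(\alpha_j\cdot z+\beta_j)\,w_j$. If $\alpha_i\cdot z'+\beta_i\le0$ for all $i\ne j$ and all $z'$ in the segment $[z,\tilde z]$, the table sends $z$ to $\tilde z$.
- In all other cases the step is undefined.

A *program* is a finite sequence of labels.

**Definition.** A family $\Delta_1,\dots,\Delta_N\in\mathbb R^m$ is *$(\Lambda,J)$-programmable* if the following holds for every bounded $\Omega\subset\mathbb R^m$. There are a processor of size $(\Lambda,J)$ and $N$ programs of equal length such that the $n$-th program is defined at every $z\in\Omega$ and sends it to $z+\Delta_n$.

**Lemma 8.** *(a) A finite family of integer combinations of $k$ vectors with zero first coordinate is $(2k+1,0)$-programmable.*

*(b) Let $m\ge4$ be even, let $J\ge1$, and let $A=\mathbb Z[t_1,\dots,t_{(2m-4)J}]$ for arbitrary real numbers $t_i$. Every finite family in $A^m$ is $(2m+3,J)$-programmable.*

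*Proof.* For (a), use the identity and the translations by the $k$ vectors and their opposites. We prove (b) in three steps.

*Step 1: generating the translations.* Call the following maps *elementary*: the matrices $I\pm e_ie_1^\top$ and $I\pm e_1e_i^\top$ for $2\le i\le m$, and the translations by $\pm e_1$. They are instructions. They generate $SL_m(\mathbb Z)\ltimes\mathbb Z^m$, which contains $-I$ because $m$ is even.

For $1\le j\le J$, set

$$\alpha_j=(1,\,2j,\,*,\dots,*),\qquad\omega_j=(\omega_j^{(1)},\,*,\,1,\,*,\dots,*).$$

Fill the $(2m-4)J$ starred positions with the numbers $t_i$, and choose $\omega_j^{(1)}$ so that $\alpha_j\cdot\omega_j=0$. Let $U_j=I+\omega_j\alpha_j^\top$. Let $\mathcal S$ be the monoid generated by the elementary maps and the $U_j$.

We claim that $\mathcal S$ is a group. Put $V=I-e_1e_3^\top$. Both $U_j$ and $V$ fix the subspace $\{z^{(3)}=\alpha_j\cdot z=0\}$ pointwise. They also preserve the complementary plane with basis $(\omega_j,e_1)$, where

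$$U_jV=\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1&1\end{pmatrix}=\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$

This matrix has order six. Hence $U_j^{-1}=V(U_jV)^5\in\mathcal S$, which proves the claim.

Let $\mathcal T$ be the set of vectors whose translations belong to $\mathcal S$. It is an additive group containing $\mathbb Z^m$. By conjugation, it is stable under each linear $g\in\mathcal S$, and therefore under $g-I$.

The matrices that map $\mathcal T$ into itself form a ring. This ring contains $e_ie_1^\top$ and $e_1e_i^\top$ for $i\ge2$, and so all matrix units. It also contains $\omega_j\alpha_j^\top$, and so all the scalar matrices $\omega_j^{(k)}\alpha_j^{(i)}I$. Since $\alpha_j^{(1)}=\omega_j^{(3)}=1$, every generator of $A$ occurs among these scalars. Thus $A^m\subset\mathcal T$.

Given $\Delta_1,\dots,\Delta_N\in A^m$, write each translation by $\Delta_n$ as a word in the elementary maps and the $U_j$. Fix a bounded set $\Omega$.

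*Step 2: replacing $U_j$.* Choose $h\ge1$ such that $|\alpha_j\cdot z|\le h-1$ for all $j$ and all points $z$ visited by these words from $\Omega$. Define

$$w_j=\frac{\omega_j}{4h},\qquad G_j(z)=z+F\big(\alpha_j\cdot z+h-\tfrac12\big)\,w_j.$$

The map $G_j$ preserves $\lambda=\alpha_j\cdot z$. If $|\lambda|\le h-1$, then (4.4) gives

$$-G_j\big(-G_j(z)\big)=z+\big((h+\lambda)^2-(h-\lambda)^2\big)w_j=U_jz.$$

Replace each $U_j$ by this composition, writing $-I$ as a word in elementary maps. The new words contain only elementary maps and the $G_j$, and they act on $\Omega$ as before. Whenever $G_j$ is applied, the argument of $F$ is at least $\frac12$. Let $\Omega'$ be a bounded convex set containing all points that the new words visit from $\Omega$.

*Step 3: selecting a table entry.* Choose a positive integer $H$ with $\alpha_i\cdot z+h\le H$ for all $i$ and all $z\in\Omega'$. For a number $H'$ to be fixed below, set

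$$\beta_i=h-\tfrac12-Hi^2-H',\qquad D_j=H(je_2-j^2e_1)\in\mathbb Z^m.$$

Then

$$\alpha_i\cdot(z+D_j+H'e_1)+\beta_i=\alpha_i\cdot z+h-\tfrac12-H(i-j)^2.\tag{4.5}$$

For $i\ne j$, this is negative whenever $z\in\Omega'$. So, at each point $z$ where a word applies $G_j$, the table sends $z+D_j+H'e_1$ to $G_j(z)+D_j+H'e_1$.

Any single instruction becomes a step when paired with the identity of the other kind. Execute $G_j$ by the following sequence.

1. Translate by $D_j$, using elementary maps.
2. Translate by $H'e_1$ in one step. Entry $j$ of the table acts at the end of this step.
3. Translate by $-H'e_1$ in one step.
4. Translate by $-D_j$, using elementary maps.

Apart from item 2, the table is consulted only at points of a bounded set that does not depend on $H'$. This remains true if we pad the programs with identity steps to equalize their lengths. For large $H'$, the table is idle on that set.

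Counting the identities, we have used $2m-1$ instructions of the first kind and $2m+3$ of the second. ∎

### 4.4. Running the programs with a flow

**Lemma 9.** *Suppose $\Delta_n=\sum_{b=1}^B\Delta_{n,b}$, where each family $(\Delta_{n,b})_{n\le N}$ is $(\Lambda,J)$-programmable. Let $\zeta_1,\dots,\zeta_N\in\mathbb R^m$. There are nonempty open sets $O_n\subset\mathbb R^4$ and $B+1$ layers on $\mathbb R^4\times\mathbb R^m$, of width $J+28\Lambda+5$, whose composition sends*

$$(\xi,\zeta_n)\longmapsto(\xi,\zeta_n+\Delta_n)\qquad\text{for all }n\text{ and all }\xi\in O_n.$$

*Proof.* Write the state as $(u,v,s,s',\zeta)$. Let $\Omega$ be a bounded set containing the closed unit balls around all the points $\zeta_n+\sum_{b'<b}\Delta_{n,b'}$. Take the corresponding $B$ processors and their programs.

For each $n$, concatenate its $B$ programs, and write the labels as $(k_1,k_2),\dots,(k_{2S-1},k_{2S})$. The labels depend on $n$, but $S$ does not. The states visited from the points $\zeta_n+\eta e_1$, $|\eta|\le1$, form a bounded set.

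*Step 1: the clock.* Five neurons, one of them constant, produce

$$\dot u=-\operatorname{sat}(v),\qquad\dot v=\operatorname{sat}(u).$$

Let $R\ge6$, to be fixed in Step 4. Define the conserved quantity $\eta$ by

$$\phi(u)+\phi(v)=R+\eta-\tfrac12,$$

and consider orbits with $|\eta|\le1$. They are periodic, and they satisfy $|u|+|v|\le R+\frac32<\frac{4R}3$.

Our reference initial point is $(u_0,v_0)=(\frac R2+\frac14,-\frac R2-\frac14)$, for which $\eta=0$. An orbit starting near it crosses the regions

$$\{u\ge2R/3\},\qquad\{v\ge2R/3\},\qquad\{-u\ge2R/3\}$$

once per turn, in this order, during disjoint time intervals. We call these intervals *phases* 1, 2 and 3.

Every other neuron belongs to one phase, and has the corresponding form

$$w\,\sigma(u-R+\lambda),\qquad w\,\sigma(v-R+\lambda),\qquad w\,\sigma(-u-R+\lambda).$$

Here $\lambda$ is an affine function of $(s,s',\zeta)$, and $w$ has no component along $u$ or $v$. As long as $\lambda\le R/3$, the neuron vanishes outside its own phase.

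In phase 1 we have $\dot v=1$ and $u-R=\eta-\phi(v)$. If $\lambda$ is constant during this phase, the total contribution of the neuron is exactly

$$F(\eta+\lambda)\,w.\tag{4.6}$$

The clock commutes with rotation by $\pi/2$, so (4.6) also holds in phases 2 and 3. A neuron stays inactive as long as $\eta+\lambda\le0$.

In phase 1, the functions $\lambda$ will depend only on $(s,\zeta^{(1)})$, and only $(s',\zeta^{(2)},\dots,\zeta^{(m)})$ will move. In phase 2 these roles are exchanged. Hence (4.6) applies to all neurons of these two phases. The state of the processor will be

$$z=\zeta+\eta e_1.$$

*Step 2: producing the labels.* For $1\le k\le\Lambda$, let $I_k=(k-\frac14,k+\frac14)$. Define

$$f_\eta(s)=\sum_{i=1}^{2\Lambda}c_i\,F\big(\eta+s-\tfrac i2+\tfrac14\big),$$

with coefficients chosen so that $f_0(k\pm\frac14)=\pm\Lambda$ for all $k$. By (4.4), these conditions form a triangular system with nonzero diagonal.

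Use $2\Lambda$ neurons in phase 1 to add $f_\eta(s)$ to $s'$. Use $2\Lambda$ neurons in phase 2 to add $f_\eta(s')$ to $s$. Starting from $(s,s')=(s_1,s_0)$, these phases successively read the terms $s_1,s_2,\dots$ of the recurrence

$$s_{i+1}=s_{i-1}+f_\eta(s_i).$$

For $\eta=0$, this recurrence has a solution with $s_i\in I_{k_i}$ for $1\le i\le2S$. To see this, fix $s_0=s_{2S+1}=1$ and consider, on the box $\prod_{i=1}^{2S}\overline{I_{k_i}}$, the map with components

$$f_0(s_i)+s_{i-1}-s_{i+1}.$$

Since $|s_{i-1}-s_{i+1}|<\Lambda$, its $i$-th component is negative on the lower $i$-th face and positive on the upper one. By the Poincaré–Miranda theorem, a continuous map with this property has a zero, which must be interior.

By continuity, the inclusions $s_i\in I_{k_i}$ persist under small changes of $(\eta,s_1,s_0)$.

*Step 3: executing the instructions.* Put $E(h)=\frac12\big(F(h)-F(h-1)\big)$. By (4.4), $E(h)=0$ for $h\le0$, and $E(h)=h$ for $h\ge\frac32$.

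Consider instruction $k$ of the first kind. It must add $(\mu+\kappa\eta)\,\omega$ to $\zeta$, where $\mu=\kappa\zeta^{(1)}+\kappa'$. Define

$$\Gamma(g)=E(\eta+g+\mu)+(2\kappa-1)E(\eta+g)-\kappa E(\eta+2g).$$

Choose $M$ so that $M/4\ge|\mu|+3$ at all visited states. Then

$$\Gamma(g)=\mu+\kappa\eta\quad(g\ge M/4),\qquad\Gamma(g)=0\quad(g\le-M/4).$$

Consequently,

$$\Big[\Gamma\big(M(s-k+\tfrac12)\big)-\Gamma\big(M(s-k-\tfrac12)\big)\Big]\,\omega$$

is the required increment when $s\in I_k$, and is zero when $s$ lies in any other $I_{k'}$. By (4.6), twelve neurons of phase 1 produce it.

Instructions of the second kind are treated in the same way in phase 2. Use $s'$ in place of $s$, the affine function $\mu$ of the instruction, $\kappa=0$ and $\omega=e_1$. The instructions take $24\Lambda$ neurons in total.

*Step 4: the table and the choice of constants.* For each table entry, put the neuron

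$$w_j\,\sigma(-u-R+\alpha_j\cdot\zeta+\beta_j)$$

in phase 3. Since $\alpha_j^{(1)}=1$, it has $\eta+\lambda=\alpha_j\cdot z+\beta_j$.

If the table is idle, all these neurons vanish. If entry $j$ acts, its $\lambda$ stays constant because $\alpha_j\cdot w_j=0$. The state $z$ then moves along the segment in the definition of a step, on which the other entries are inactive. Thus phase 3 performs the table operation exactly.

Along the trajectories just described, $(s,s',\zeta)$ stays in a bounded set independent of $R$. Indeed, during a phase each neuron has contributed a fraction of (4.6), and (4.6) does not involve $R$. Fix $R$ so large that every $\lambda$ is at most $R/3$ on this set. The described trajectories then solve the ODE, and by uniqueness they are its solutions.

The $b$-th layer uses the $b$-th processor. Its duration is the length of that processor's programs multiplied by the period of the reference orbit. Let $O_n$ be a small neighbourhood of $(u_0,v_0,s_1,s_0)$, where $(s_1,s_0)$ is given by Step 2 for the labels of the point $n$. By continuous dependence, we can choose it so that, for every initial value in $O_n$:

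- $|\eta|\le1$, and the inclusions of Step 2 hold;
- in each layer, the clock completes the same phases as the reference orbit;
- at the end of each layer, the clock is outside all three phases.

The first $B$ layers therefore add $\Delta_n$ to $z$, and hence to $\zeta$.

Finally, $(u,v,s,s')$ obeys a closed autonomous system, which is the same in all $B$ layers. One more layer runs this system backwards for the total elapsed time, with $\zeta$ fixed. This restores $\xi$. The width used is at most $5+4\Lambda+24\Lambda+J$. ∎

### 4.5. Proof of Theorem 2

We may assume $r\ge1$. Let $m$ be the even number in $\{d-5,d-4\}$. Since $d\ge8$,

$$m\ge4,\qquad3(m-1)\ge d,\qquad2m-4\ge2d-14,\qquad28(2m+3)+5\le56d.$$

Partition $\{1,\dots,d\}$ into three nonempty sets $S_1,S_2,S_3$, each of size at most $m-1$. Let $\delta_{n,i}$ be $\delta_n$ with the coordinates outside $S_i$ set to zero.

We add these three parts in three passes. In pass $i$, relabel the coordinates as $(\xi,\zeta)\in\mathbb R^4\times\mathbb R^m$, plus at most one idle coordinate. Do this so that those in $S_i$ are among $\zeta^{(2)},\dots,\zeta^{(m)}$.

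*Counting the layers.* Suppose that $(\delta_{n,i})_n$ is a sum of $B_i$ families that are $(\Lambda,J)$-programmable, with $J+28\Lambda+5\le p$. We claim that

$$L_p(\mathcal D)\le B_1+B_2+B_3+74.\tag{4.7}$$

Put $x_{n,i}=x_n+\sum_{i'<i}\delta_{n,i'}$, so that $x_{n,1}=x_n$ and $x_{n,4}=y_n$. Apply Lemma 9 to the $\zeta$-parts of the points $x_{n,i}$.

The sets $O_n$ are open. So there are rational vectors $q_{n,i}$, supported on the four $\xi$-coordinates, such that the $\xi$-parts of the points $x_{n,i}+q_{n,i}$ are pairwise distinct and lie in the respective $O_n$. Then $B_i+1$ layers send

$$x_{n,i}+q_{n,i}\longmapsto x_{n,i+1}+q_{n,i}.$$

It remains to add $q_{n,1}$ at the start, to add $q_{n,i+1}-q_{n,i}$ between passes, and to subtract $q_{n,3}$ at the end. Each of these four moves joins two configurations of distinct points. Their displacements are rational and are supported on at most $4,8,8,4$ coordinates, respectively. By Proposition 7, they take at most $72$ layers in total.

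Altogether there are at most $B_1+B_2+B_3+75$ layers, which proves (4.7).

The additive group generated by the $\delta_n$ is free of rank $r$. Fix a $\mathbb Z$-basis of it.

*Part (a).* If $3\le p\le88$, Theorem 1 gives $L_p\le3r+2\le264\,r/p+2$.

If $p\ge89$, let $k=\lfloor(p-33)/56\rfloor$. Then $k\ge p/144$ and $28(2k+1)+5\le p$. Split the basis into $\lceil r/k\rceil$ batches of at most $k$ vectors, and apply Lemma 8(a) to their $S_i$-parts. This allows $B_i=\lceil r/k\rceil$, and (4.7) gives $L_p\le432\,r/p+77$.

*Part (b).* Let $J=p-56d$ and $\Lambda=2m+3$. The basis vectors have $|S_i|\,r$ coordinates with index in $S_i$, and every entry of $\delta_{n,i}$ is an integer combination of these numbers. Split them into

$$B_i=\Big\lceil\frac{|S_i|\,r}{(2d-14)J}\Big\rceil$$

batches of size at most $(2d-14)J$. Each $\delta_{n,i}$ is then a sum of $B_i$ vectors, the $b$-th of which has entries in the ring generated by batch $b$. Lemma 8(b) and (4.7) give

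$$L_p(\mathcal D)\le\frac{dr}{(2d-14)(p-56d)}+77,$$

which is the stated bound.

*Part (c).* Let $t=(t_1,\dots,t_\tau)$ be a transcendence basis of the field generated by the entries of the $\delta_n$. By the primitive element theorem, this field equals $\mathbb Q(t)[\beta]$ for some real $\beta$. Clearing denominators, we find a nonzero $g\in\mathbb Z[t]$ such that all the entries belong to

$$\mathbb Z[t_1,\dots,t_\tau,\beta,1/g].$$

With $J=p-56d$, the hypothesis gives $\tau+2\le(2m-4)J$. By Lemma 8(b), we may take $B_1=B_2=B_3=1$ in (4.7). ∎

### 4.6. Proofs of Theorem 3 and Corollary 4

By the homogeneity of $\sigma$, we may normalize each $(a_i,b_i)$ to have unit length. Layers of width $p$ are then maps $\varphi_\theta$ indexed by the analytic manifold $\Theta=(\mathbb R^d\times\mathbb S^d)^p$, which has dimension $2dp$.

**Lemma 10.** *There is a countable family of analytic maps, each defined on an open subset of $\mathbb R^d\times\Theta$, with the following property. For every $(x,\theta)$, some member $G$ of the family satisfies $\varphi_\theta(x)=G(x,\theta)$.*

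*Proof.* Fix a trajectory and let $h_i(t)=a_i\cdot x(t)+b_i$. A closed time interval has *type* $P\subset\{1,\dots,p\}$ if, throughout it, $h_i\ge0$ for $i\in P$ and $h_i\le0$ for $i\notin P$. On such an interval, the trajectory follows the affine field $\sum_{i\in P}w_i(a_i\cdot x+b_i)$, whose flow is analytic in $(t,x,\theta)$.

Every time has a right neighbourhood and a left neighbourhood that each have a type. This is a form of the non-Zeno property of [7], and we include a short proof.

Order $\mathbb R[[t]]$ by the sign of the lowest nonzero coefficient, and define $\sigma$ on it using this order. Then $\sigma$ preserves congruences modulo $t^k$. Hence Picard iteration converges coefficient by coefficient to a formal solution of the ODE. Let $P$ be the set of indices whose formal $h_i$ is positive. The formal solution is the Taylor series of the solution of the affine system indexed by $P$. By analyticity, that solution has the signs of type $P$ for small $t\ge0$, so by uniqueness it is the true trajectory. Reversing time gives the left neighbourhood.

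Put $t_0=0$, and let $t_{k+1}$ be the largest time in $[t_k,1]$ such that $[t_k,t_{k+1}]$ has a type. The right neighbourhoods make this sequence strictly increasing until it reaches $1$. The left neighbourhoods prevent it from accumulating. So it reaches $1$ in finitely many steps.

At each interior time $t_k$, some $h_i$ vanishes without vanishing identically on the incoming analytic arc. Otherwise that arc could be prolonged with the same type. Some derivative of this $h_i$ along the arc, possibly of order zero, then has a simple zero at $t_k$.

The interior times therefore solve a triangular analytic system, with parameters $(x,\theta)$ and with invertible Jacobian in the times. There are countably many such systems, indexed by the types, the neurons and the orders of the derivatives. By the implicit function theorem and second countability, their nondegenerate solutions are covered by countably many graphs of analytic functions of $(x,\theta)$. Substituting these functions into the corresponding compositions of affine flows gives the maps $G$. ∎

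*Proof of Theorem 3(a).* Take $x_n=ne_1$, and set $y_n=x_n$ for $n>r$. By Lemma 10, the tuples $(y_1,\dots,y_r)$ reached with $K$ layers of width $p$ lie in countably many analytic images of open subsets of $\Theta^K$. They form a null set whenever $2dpK<dr$.

Choose $(y_1,\dots,y_r)$ outside these null sets, for all such $p$ and $K$. Almost every such choice also makes the targets distinct and $\delta_1,\dots,\delta_r$ rationally independent. ∎

*Proof of Theorem 3(b).* Let $K$ be the largest integer strictly less than $N/(2p)$. If $K=0$ there is nothing to prove. Put $\tau_0=(2p+1)d+1$ and $x_n=ne_1$. We construct targets of transcendence degree at most $\tau_0$ that $K$ layers cannot reach.

Call an analytic germ $(\mathbb R^{\tau_0},0)\to((\mathbb R^d)^N,0)$ *layered* if its $n$-th component is $X_{n,K}$, where

$$X_{n,0}=0,\qquad X_{n,l}(t)=g_{n,l}\big(X_{n,l-1}(t),\vartheta_l(t)\big)\quad(1\le l\le K).$$

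Here $\vartheta_l:(\mathbb R^{\tau_0},0)\to(\mathbb R^{2dp},0)$ and $g_{n,l}:(\mathbb R^{\tau_0-1},0)\to(\mathbb R^d,0)$ are arbitrary analytic germs. The $\vartheta_l$ do not depend on $n$.

Let $\mathcal P_k$ be the space of polynomial maps $\mathbb R^{\tau_0}\to(\mathbb R^d)^N$ of degree at most $k$ that vanish at $0$. Its dimension is $dN\big(\binom{\tau_0+k}k-1\big)$. The Taylor polynomial of order $k$ of a layered germ depends polynomially on those of the $\vartheta_l$ and the $g_{n,l}$. The latter have at most

$$2dpK\binom{\tau_0+k}k+dNK\binom{\tau_0-1+k}k=\Big(2dpK+\frac{dNK\tau_0}{\tau_0+k}\Big)\binom{\tau_0+k}k$$

coefficients. Since $2dpK<dN$, this number is less than $\dim\mathcal P_k$ for large $k$. Fix such a $k$. Then some nonzero polynomial $Z$ on $\mathcal P_k$ vanishes on the Taylor polynomials of all layered germs.

Choose $Y^0\in\mathcal P_k$ with rational coefficients and $Z(Y^0)\ne0$. Set $Y_n(t)=ne_1+Y_n^0(t)$. On a small ball around $0$ the $Y_n(t)$ are distinct, so $\{(x_n,Y_n(t))\}_n$ is a dataset. Its displacements have entries in $\mathbb Q[t]$, so its transcendence degree is at most $\tau_0$.

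Suppose that $K$ layers interpolate each of these datasets. By Lemma 10 and countability, there are analytic maps $G_{n,l}$ such that the system

$$Y_n(t)=\big(G_{n,K}(\cdot,\theta_K)\circ\dots\circ G_{n,1}(\cdot,\theta_1)\big)(x_n),\qquad n=1,\dots,N,$$

has a solution $(\theta_1,\dots,\theta_K)$ for a non-null set of $t$.

The solutions $(t,\theta_1,\dots,\theta_K)$ form a real analytic subset of an open set, and hence a countable union of analytic submanifolds. By Sard's theorem, the projection to $t$ is a submersion at some point of one of them. The system therefore has an analytic solution $\theta_l=\theta_l(t)$ on a nonempty open set of $t$.

At each $t$ in that open set, centring the intermediate states and taking centred charts of $\Theta$ shows that $Y(t+\cdot)-Y(t)$ is layered. So the polynomial

$$t\longmapsto Z\big(Y(t+\cdot)-Y(t)\big)$$

vanishes on an open set, and hence identically. Its value at $0$ is $Z(Y^0)\ne0$, a contradiction.

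One of these datasets therefore needs at least $K+1\ge N/(2p)$ layers. ∎

*Proof of Theorem 3(c).* The real field with the exponential and the restricted analytic functions, $\mathbb R_{\mathrm{an,exp}}$, is o-minimal [13]. In particular, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components. We show that $(x,\theta)\mapsto\varphi_\theta(x)$ is definable when $p=2$.

The vector $h=(a_i\cdot x+b_i)_{i=1,2}$ solves $\dot h=M\sigma(h)$, where $M=(a_i\cdot w_j)_{i,j}$ and $\sigma$ acts on each coordinate. If $h(0)=0$, the point $x$ is stationary.

Otherwise, by homogeneity, the polar angle of $h$ solves a scalar autonomous Lipschitz equation. All directions in the closed negative quadrant are equilibria of that equation. The angle is thus either constant, or monotone and confined to the complementary arc. Hence the trajectory splits into at most three arcs, each in one closed quadrant.

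On each arc, $\dot h=MDh$ and $\dot x=(w_1\ w_2)Dh$, where $D$ is diagonal with entries in $\{0,1\}$. If $MD$ has eigenvalues with imaginary parts $\pm\nu$, $\nu>0$, then the arc lasts less than $\pi/\nu$. Indeed, after that time $h$ would be a negative multiple of its initial value.

Distinguishing cases according to the eigenvalues, we can express $e^{tMD}$ and its time integral on each arc by semialgebraic operations, the exponential, and sine and cosine restricted to $[0,\pi]$. The existence of three consecutive arcs with the required signs is a first-order condition. This proves definability.

For fixed $K$, it follows that the sets $\{s\in\mathbb R:e_2\cdot\Phi(se_1)>0\}$ have a bounded number of components, uniformly over all compositions $\Phi$ of $K$ layers of width $2$. Interpolating $\mathcal D_N$ requires at least $\lfloor N/2\rfloor$ components. Thus $L_2(\mathcal D_N)\to\infty$. Adding a zero neuron gives $L_1\ge L_2$. ∎

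*Proof of Corollary 4.* Take the dataset of Theorem 3(b). Since $d\ge8$,

$$\frac{\tau+2}{2d-14}\le\frac{pd}{d-7}+\frac{d+3}{2d-14}\le\frac{pd}{d-7}+d.$$

Theorem 2(c) therefore applies at width $p'$. ∎
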